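# How Many Training Sequences Does It Take to Learn the Experts?

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster receives $m$ independent training sequences of length $T$ and then predicts a new one online, competing with the best set of $r$ experts from a class $\mathcal H$. For binary classes, Eban, Birnbaum, Shalev-Shwartz and Globerson (2012) bound the cost of learning the experts by $\tilde O(\sqrt{r\,\mathrm{VC}(\mathcal H)/m})$. We characterize the minimax regret class by class, for the zero-one loss, when each symbol comes with an arbitrary context.

The governing parameter for long sequences is $\kappa(\mathcal H)$, the number of independent, arbitrarily long families of thresholds in $\mathcal H$. For binary symbols and $0<\kappa<\infty$, the regret is $(1+o(1))\,r\kappa/(2m)$ when $m/r\to\infty$ and $T$ is large enough. For any finite alphabet the same formula holds within a factor of two. For binary symbols and $r\ge2$, we also determine the regret at every sequence length, up to polylogarithmic factors, through parameters that interpolate between the Littlestone and VC dimensions. All results are statistical, with no claim of computational efficiency.

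## 1. Introduction

A forecaster facing a new sequence has two sources of information: the part of the sequence revealed so far, and other sequences seen before. Each source is well understood alone. Without training sequences, the Littlestone dimension governs performance (Littlestone, 1988; Ben-David et al., 2009). With sequences of length one, the VC dimension does (Haussler et al., 1994).

Eban et al. (2012) combine the two. They learn $r$ experts from $m$ training sequences and run Weighted Majority on the new sequence. For a binary class of VC dimension $d$, their analysis gives per-round regret

$$\tilde O\big(\sqrt{rd/m}\big)+O\big(\sqrt{\log(r)/T}\big).\tag{1}$$

This bound adds a batch term to an online term. It leaves open which part of a class must be learned in advance and which part can be learned from the new sequence itself.

We show that, for long sequences, the part that must be learned in advance consists of thresholds. Let $\kappa$ be the largest number of arbitrarily long threshold families that the class can set independently. Then $\kappa\le d$, and $\kappa=0$ exactly when the Littlestone dimension is finite. For binary symbols, arbitrary contexts and finite $\kappa\ge1$, the minimax regret $R$ satisfies

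$$\frac{r\kappa}{2(m+1)}\Big(1-e^{-(m+1)/(r\kappa)}\Big)\;\le\;R\;\le\;\frac{r\kappa}{2(m+1)}+C_{\mathcal H}\sqrt{\frac{\ln(2mT)}{T}}.$$

Compared with (1), the rate in $m$ is squared and the dimension is replaced by one that can be much smaller. The leading constant is exact for every such class. The upper bound permits arbitrary noise, while the lower bound uses none.

The proof rests on a structural fact: among any $\kappa+1$ sequences labeled by one hypothesis, some sequence can be predicted from the other $\kappa$ with $O_{\mathcal H}(\log T)$ mistakes. For $\kappa=0$ the argument reduces to the classical link between thresholds and online learnability.

The constant $C_{\mathcal H}$ comes from Ramsey theory and may be enormous. We therefore give a second characterization, for binary symbols and $r\ge2$, which holds at every length with universal constants and loses only logarithmic factors.

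## 2. Problem Formulation

Let $\Sigma$ be a finite alphabet of size $k\ge2$, let $X$ be a set of contexts, and let $\mathcal H\subseteq\Sigma^X$ be nonempty. A sequence is $z=((x_1,y_1),\dots,(x_T,y_T))$. In round $t$ the forecaster sees $x_t$, predicts, and then sees $y_t$.

Contexts may depend on earlier symbols in any way. Taking $x_t=y_{1:t-1}$ gives the model of Eban et al. with the zero-one loss, so our upper bounds apply to it. Our lower bounds use the freedom to choose contexts.

An *expert* maps the past and the current context to a symbol. Each $h\in\mathcal H$ is an expert that ignores the past. Let $L(f,z)$ be the expected fraction of mistakes of a forecaster $f$ on $z$, and let $L(F,z)=\min_{f\in F}L(f,z)$. We use the following guarantee (Littlestone and Warmuth, 1994; Cesa-Bianchi and Lugosi, 2006).

**Theorem 1** *For any finite set $P$ of possibly randomized forecasters, Weighted Majority (WM) has loss at most $L(P,z)+\sqrt{\ln|P|/(2T)}$ on every $z$.*

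Let $S=(z^1,\dots,z^m)$ and $z$ be independent draws from an unknown distribution $\mathcal D$ on sequences of length $T$, where $m\ge1$. Distributions have countable support, which avoids questions of measurability. A learner $A$ maps $S$ to a forecaster. The minimax regret is

$$R_{\mathcal H}(m,T,r)=\inf_A\ \sup_{\mathcal D}\ \sup_{F\subseteq\mathcal H,\ 1\le|F|\le r}\ \mathbb E\big[L(A(S),z)-L(F,z)\big].$$

An expert is *blind* if it looks only at contexts, past and present. It *imitates* $h$ on $z$ if its predictions are $h(x_1),\dots,h(x_T)$. A pool of experts imitates $h$ on $z$ if one of its members does. The following device is due to Ben-David et al. (2009).

**Lemma 1** *For every expert $g$ and integer $q\ge0$ there is a pool of at most $(kT+1)^q$ blind experts with the following property. If $g$ makes at most $q$ mistakes on $z$, then some member, given the contexts of $z$, outputs the symbols of $z$.*

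*Proof.* A member is specified by a list of at most $q$ rounds, with a symbol for each. It outputs the listed symbols in the listed rounds. In other rounds it follows $g$, using its own earlier outputs as the past symbols. The member that lists the mistakes of $g$ on $z$, with their corrections, is the required one. ∎

## 3. The Learning Algorithm

The learner builds a pool of blind experts and runs WM on it. The pool has polynomial size, and its members need not lie in $\mathcal H$. We first define the parameter that controls the construction.

### 3.1. The grid dimension

**Definition 1** *An $(n,\ell)$-grid consists of contexts $x_{i,a}$ for $i\in[n]$ and $a\in[\ell]$, symbols $b_i\ne c_i$, and hypotheses $h_\alpha\in\mathcal H$ for $\alpha\in[\ell]^n$, such that*

$$h_\alpha(x_{i,a})=\begin{cases}b_i&a<\alpha_i,\\ c_i&a\ge\alpha_i.\end{cases}$$

*The contexts $x_{i,1},\dots,x_{i,\ell}$ form row $i$. The grid dimension $\kappa(\mathcal H)$ is the supremum of those $n$ for which $(n,\ell)$-grids exist for every $\ell$.*

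A grid with $n=0$ is a single hypothesis. Restricting a grid to a box $A_1\times\dots\times A_n$, where the sets $A_i\subseteq[\ell]$ have equal size, again gives a grid.

### 3.2. Predicting one sequence from $\kappa$ others

Let $U$ be a set of sequences. A *prefix* $p$ is an initial segment that ends with a context. Write $U_{p,y}$ for the members of $U$ that begin with $p$ followed by $y$.

A *tree of depth $0$ in $U$* is a member of $U$, called a leaf. A *tree of depth $q+1$* consists of a prefix $p$ (its root), two distinct symbols $y,y'$, and trees of depth $q$ in $U_{p,y}$ and $U_{p,y'}$. The context of an internal node is the last context of its prefix. The *rank* of $U$ is the largest depth of a tree in $U$, and the empty set has rank $-1$.

We need two standard facts.

**(a)** *Some expert makes at most $\operatorname{rank}(U)$ mistakes on every member of $U$.* At prefix $p$, predict the $y$ that maximizes $\operatorname{rank}(U_{p,y})$. Each mistake lowers the rank of the set of remaining candidates.

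**(b)** *If the internal nodes of a tree of depth $Cq$ have $C$ colors, there is a monochromatic tree of depth $q$ made of its nodes and leaves.* More generally, depth $\sum_cq_c$ yields, for some $c$, a tree of color $c$ and depth $q_c$. This is trivial if some $q_c=0$. Otherwise let the root have color $c$, and apply induction to both children with $q_c$ reduced by one. Either one child yields another color, or we join the two resulting trees at the root.

The next lemma adds a row to a grid. Its case $j=0$ is the argument of Shelah and Hodges, in the form given by Alon et al. (2019).

**Lemma 2** *For every $j\ge0$, $\ell$ and $k$ there are $\ell'$ and $q$ with the following property. Let $U$ have rank at least $q$. Suppose each $z\in U$ comes with a $(j,\ell')$-grid $(h^z_\alpha)$ whose hypotheses are all consistent with $z$, and that these grids share the same contexts and symbols. Then some of the hypotheses $h^z_\alpha$ form a $(j+1,\ell)$-grid. Its row $i\le j$ is contained in the shared row $i$, and its last row consists of contexts of a single $z^*\in U$.*

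*Proof.* By the product Ramsey theorem (Graham et al., 1990), there is $\ell'$ such that every map $[\ell']^j\to\Sigma$ is constant on some box with all sides of size $\ell$. Set

$$C=k^{(\ell')^j},\qquad J=\ell k^2 2^{j\ell'},\qquad q=(2C)^J.$$

Start with a tree of depth $q$ in $U$, and do the following for $s=1,\dots,J$.

1. Pick any leaf $z_s$ of the current tree.
2. Color each internal node, with context $x$, by the map $\alpha\mapsto h^{z_s}_\alpha(x)$. Pass to a monochromatic tree using (b).
3. The common color takes a constant value $c_s$ on some box $A_s$ with sides of size $\ell$.
4. Let $\xi_s$ be the context of the root. One of its two symbols, $b_s$, differs from $c_s$. Continue in the subtree below $b_s$.

Each step divides the depth by at most $2C$, so all $J$ steps can be carried out.

If $s<u$, then $z_u$ contains the pair $(\xi_s,b_s)$, so $h^{z_u}_\alpha(\xi_s)=b_s$ for all $\alpha$. If $s\ge u$, then $\xi_s$ is the context of a node of the monochromatic tree of step $u$, so $h^{z_u}_\alpha(\xi_s)=c_u$ for $\alpha\in A_u$.

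Some $\ell$ steps share the same triple $(A_s,b_s,c_s)=(A,b,c)$. Take the hypotheses $h^{z_u}_\alpha$ with $\alpha\in A$ and $u$ among these steps. They form the required grid, with the corresponding $\xi_s$ as its last row. Any leaf of the final tree serves as $z^*$. ∎

**Lemma 3** *Suppose $\mathcal H$ has no $(n,\ell)$-grid. There is $C=C(n,\ell,k)$, and for each ordered $(n-1)$-tuple $w$ of sequences there is a pool $P(w)$ of at most $(2T)^C$ blind experts, with the following property. Whenever $z^1,\dots,z^n$ are consistent with one $h\in\mathcal H$, there is an $i$ such that $P(z^{-i})$ imitates $h$ on $z^i$. Here $z^{-i}$ is the tuple with $z^i$ removed.*

*Proof.* Set $\ell_n=\ell$. For $j=n-1,\dots,0$, let $\ell_j,q_j$ be the numbers that Lemma 2 gives for $j$ and $\ell_{j+1}$.

Say that a tuple $(z^1,\dots,z^n)$ *reaches level $j$* if there is a $(j,\ell_j)$-grid such that

- for each $i\le j$, row $i$ consists of contexts of $z^i$, and
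- every hypothesis of the grid is consistent with $z^{j+1},\dots,z^n$.

The *signature* of this grid records $j$, the symbols $b_i,c_i$, and the round of $z^i$ in which each $x_{i,a}$ occurs. There are at most $k^{2j}T^{j\ell_j}$ signatures of level $j$.

Fix $w$ and a signature $\sigma$ of level $j<n$. Let $U(\sigma,w)$ be the set of sequences $z$ such that inserting $z$ into $w$ at position $j+1$ gives a tuple that reaches level $j$ with signature $\sigma$ and does not reach level $j+1$.

We claim that $U(\sigma,w)$ has rank less than $q_j$. The grids of its members share their contexts and symbols, because these are determined by $\sigma$ and $w$. If the rank were at least $q_j$, Lemma 2 would give a $(j+1,\ell_{j+1})$-grid whose last row lies in some $z^*\in U(\sigma,w)$. Its other rows lie in $z^1,\dots,z^j$, and its hypotheses are consistent with $z^{j+2},\dots,z^n$. The tuple containing $z^*$ would then reach level $j+1$, a contradiction.

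Apply (a) and Lemma 1 to each $U(\sigma,w)$, and let $P(w)$ be the union of the resulting pools. Then

$$|P(w)|\le\sum_{j<n}k^{2j}T^{j\ell_j}(kT+1)^{q_j}\le(2T)^C.$$

A tuple consistent with $h$ reaches level $0$, and no tuple reaches level $n$. So for some $j$ it reaches level $j$ but not level $j+1$. Then $z^{j+1}\in U(\sigma,z^{-(j+1)})$ for some $\sigma$, and $i=j+1$ works. ∎

### 3.3. The GRID algorithm

Let $\kappa=\kappa(\mathcal H)$ be finite. Choose $\ell$ such that there is no $(\kappa+1,\ell)$-grid, and take the pools $P(w)$ of Lemma 3 with $n=\kappa+1$.

---

**GRID**

**input:** training sequences $z^1,\dots,z^m$

1. Initialize $P_S$ with the $k$ constant experts.
2. For every ordered choice of $\kappa$ training sequences, and every tuple $w$ obtained by relabeling all their contexts with one $h\in\mathcal H$, add $P(w)$ to $P_S$.
3. Predict the new sequence by running WM on $P_S$.

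---

The algorithm uses neither $r$ nor the training symbols.

## 4. Analysis

### 4.1. Long sequences

**Theorem 2** *Let $\kappa<\infty$. The pool built by GRID has size at most $(2mT)^C$, where $C$ depends only on $\kappa,\ell,k$. For every $\mathcal D$ and every $h\in\mathcal H$,*

$$\mathbb P_{S,z}\big[P_S\text{ does not imitate }h\text{ on }z\big]\le\frac{\kappa}{m+1}.$$

*Proof.* The Natarajan dimension $d_N$ of $\mathcal H$ is less than $(\kappa+1)\ell k^2$. Otherwise $(\kappa+1)\ell$ contexts would be shattered with one common pair of symbols, and they would carry a $(\kappa+1,\ell)$-grid. By Natarajan's lemma, $\mathcal H$ labels $\kappa T$ contexts in at most $((\kappa T+1)k^2)^{d_N}$ ways (Natarajan, 1989). There are at most $m^\kappa$ choices of training sequences, so Lemma 3 gives the size bound.

Now take any $m+1$ sequences. Call one *missed* if the pool built from the other $m$ does not imitate $h$ on it. Suppose $\kappa+1$ of them were missed. Relabel these by $h$ and apply Lemma 3. Since the experts are blind, one of them is not missed, a contradiction.

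Hence at most $\kappa$ sequences are missed. The pool does not depend on the order of the training sequences, so exchangeability gives the bound. ∎

We can now prove the main result.

**Theorem 3** *Let $\Sigma$ be finite and $\kappa=\kappa(\mathcal H)<\infty$. There is a constant $C_{\mathcal H}$ such that, for all $m,T,r\ge1$,*

$$\frac12\cdot\frac{r\kappa}{m+1}\Big(1-e^{-(m+1)/(r\kappa)}\Big)\;\le\;R_{\mathcal H}(m,T,r)\;\le\;\Big(1-\frac1k\Big)\frac{r\kappa}{m+1}+C_{\mathcal H}\sqrt{\frac{\ln(2mT)}T}.$$

*For $\kappa=0$ the left side is read as $0$. If instead $\kappa=\infty$, then $R_{\mathcal H}(m,T,r)\ge1/2$. The lower bounds hold even when $L(F,z)=0$ almost surely.*

*Proof of the upper bound.* Fix $F$. By Theorem 2 and a union bound, $P_S$ imitates every member of $F$ on $z$, except with probability at most $r\kappa/(m+1)$. When it does, $L(P_S,z)\le L(F,z)$. In all cases the constant experts give $L(P_S,z)\le1-1/k$. Now apply Theorem 1.

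*Proof of the lower bound.* The case $\kappa=0$ follows from any noise-free distribution. Otherwise fix a finite $1\le n\le\kappa$ and an integer $K$, and take an $(n,2^{KT})$-grid. Draw $\alpha^1,\dots,\alpha^r$ independently and uniformly, and let $F=\{h_{\alpha^1},\dots,h_{\alpha^r}\}$.

For each $(j,i)\in[r]\times[n]$, run a binary search for $\alpha^j_i$ by querying $h_{\alpha^j}$ on row $i$. This gives a *chain* of $KT$ labeled contexts. Each context is determined by the earlier answers in its chain. Across all $s=rn$ chains, the answers are independent fair choices between two symbols.

Cut each chain into $K$ consecutive pieces of length $T$, and let $\mathcal D$ pick one of the $sK$ pieces uniformly. Then $L(F,z)=0$.

Suppose no training sequence comes from the same chain as $z$, at the same or a later position. Then each symbol of $z$ is a fair choice given everything the learner has seen, so the expected loss is at least $1/2$. This event has probability

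$$\frac1K\sum_{u=1}^K\Big(1-\frac u{sK}\Big)^m\ \xrightarrow{K\to\infty}\ \frac{s}{m+1}\Big(1-\big(1-\tfrac1s\big)^{m+1}\Big)\ \ge\ \frac{s}{m+1}\Big(1-e^{-(m+1)/s}\Big).$$

The supremum over $(\mathcal D,F)$ is at least the average over the $\alpha^j$. Take $n=\kappa$, or let $n\to\infty$ if $\kappa=\infty$. ∎

**Corollary 1** *Fix a binary class with $1\le\kappa<\infty$. If $m/r\to\infty$ and $(m/r)^2\ln(2mT)/T\to0$, then*

$$R_{\mathcal H}(m,T,r)=(1+o(1))\,\frac{r\kappa}{2m}.$$

### 4.2. Sequences of every length

In the rest of Section 4, $\Sigma=\{0,1\}$ and $d$ is the VC dimension. At a fixed length, finite structures matter as well. The following definition describes $n$ sequences, each of which remains hard to predict, on average, after the others are revealed.

**Definition 2** *An $(n,t)$-web is a finite nonempty set $V$ with the following data.*

- *Each $v\in V$ carries $n$ sequences of length $t$, all consistent with one $h_v\in\mathcal H$. Different vertices may carry the same tuple.*
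- *For each $(i,j)\in[n]\times[t]$ there is a partial matching on $V$. Matched vertices agree on all sequences other than the $i$th. On the $i$th they agree through its $j$th context and differ in its $j$th symbol.*

*On average over $(i,j)$, the matchings must cover at least $1/8$ of $V$. Let $\tau_n$ be the supremum of those $t$ for which an $(n,t)$-web exists, or $0$ if there is none.*

An $(n,t)$-web yields an $(n,t')$-web for each $1\le t'<t$: in each sequence, keep the $t'$ rounds with the largest matchings. The paths of a Littlestone tree form a web, and so do the labelings of a shattered set. Hence

$$\tau_1\ge\operatorname{Ldim}(\mathcal H),\qquad \tau_n\ge\lfloor d/n\rfloor.\tag{2}$$

Conversely, consider any rule that predicts a symbol from its prefix and the other sequences. It errs on one vertex of each matched pair, so it makes at least $nt/16$ errors on some vertex. Applying this to Littlestone's algorithm, run on the concatenated sequences, gives $n\tau_n\le16\operatorname{Ldim}(\mathcal H)$. The one-inclusion rule makes at most $d$ leave-one-out errors (Haussler et al., 1994), so $\tau_n=0$ for $n>16d$.

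Thus, up to constants, $\tau_1$ is the Littlestone dimension and the number of nonzero $\tau_n$ is the VC dimension.

**Theorem 4** *Let $\mathcal H$ be binary with $|\mathcal H|\ge2$, and let $r\ge2$. Put $N=\lceil(m+1)/r\rceil$, $\Lambda=\ln(4mT)$, and*

$$\Psi=\frac1{\sqrt T}+\max_{1\le n\le N}\ \frac nN\sqrt{\frac{\min(\tau_n,T)}{T}}.$$

*There are universal constants $c,C>0$ such that $c\,\Psi\le R_{\mathcal H}(m,T,r)\le C\Lambda^5\,\Psi$.*

The upper bound needs two lemmas. The first passes from length $t$ to length $T$. It uses the potential of online boost-by-majority (Freund, 1995; Beygelzimer et al., 2015).

**Lemma 4** *Suppose there is no $(n,t)$-web, where $t\le T$. Let $p=\lceil4\ln(2T)\rceil$. There is a randomized learner that, for every distribution on length-$T$ sequences consistent with one $h\in\mathcal H$, turns $4p^2n$ samples into an expert with the following guarantee. With probability at least $1/2$ over the samples, the coins and a new sequence, the expert makes at most $4(1+pt)$ mistakes.*

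*Proof. Step 1: a weak learner for length $t$.* Take a finite multiset of consistent $n$-tuples of length-$t$ sequences. For each $(i,j)$, group the tuples by their other sequences and by the prefix of sequence $i$ through its $j$th context.

In each group, predict the majority symbol, and match each error with a correctly predicted tuple. Since there is no web, the average error is below $1/16$.

By continuity and the minimax theorem, every finite set of consistent tuples admits a $[0,1]$-valued prediction rule whose absolute error, averaged over $(i,j)$, is at most $1/16$ on each tuple. These are closed conditions on a product of intervals. By compactness, one rule satisfies them for all consistent tuples. Rounding its predictions gives error at most $1/8$.

Given $n-1$ i.i.d. sequences consistent with $h$, pick $i$ uniformly and put the samples in the other positions. The resulting expert makes at most $t/8$ expected mistakes on a new sequence from the same distribution.

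*Step 2: the voters.* The final expert is a majority of $p$ voters. Let $B_u(M)$ be the probability that a walk started at $M$ is nonpositive after $p-u$ steps. Each step is $+1$ with probability $7/8$ and $-1$ otherwise. Put

$$w_u(M)=B_u(M-1)-B_u(M+1)\in[0,1].$$

After a round, let $M$ be the number of correct minus the number of incorrect votes among voters $1,\dots,u-1$. The round is appended to the *stream* of voter $u$ with probability $w_u(M)$, using an independent coin. This stream does not depend on voter $u$ itself. It is cut into blocks of length $t$. While block $b$ is being filled, voter $u$ follows an expert $g_{u,b}$, whose history is the part of that block filled so far.

The voters are trained in order. For voter $u$, generate the streams of $4pn$ fresh sequences. If at least $n-1$ streams complete block $b$, train $g_{u,b}$ on the first $n-1$ such blocks by Step 1. Otherwise call $b$ *untrained* and let $g_{u,b}$ predict $0$. All blocks after an untrained block are untrained.

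In training and in the analysis we use an ideal process: a voter that has completed an untrained block votes correctly from then on. This can be simulated in training, where the symbols are known. The returned expert votes $0$ in that situation, and its coins are drawn in advance. The two processes coincide if no untrained block is completed.

*Step 3: the number of mistakes.* Suppose the new sequence completes an untrained block of voter $u$. Then at most $n-2$ training streams complete as many blocks as it does. By exchangeability this has probability at most $(n-1)/(4pn+1)$. The total over all voters is at most $1/4$.

Let $e$ indicate an error of voter $u$ in a given round, and let $M'$ be the margin after its vote. Then

$$B_u(M')-B_{u-1}(M)=w_u(M)\,(e-1/8).$$

Both $M$ and $e$ are determined before that round's coin for voter $u$. So the expected sum of these increments over all rounds equals the expected sum of $e-1/8$ over the stream.

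Condition on the earlier voters and on which streams complete block $b$. The completed blocks are then i.i.d., so by Step 1 each completed trained block contributes at most $0$ in expectation. The rest of the stream contributes at most $t$, since its errors are confined to one incomplete or untrained block.

Hoeffding's inequality gives $B_0(0)\le e^{-9p/32}\le1/T$. Also, $B_p(M)=1$ whenever the majority errs. The ideal process therefore makes at most $1+pt$ expected mistakes. By Markov's inequality it makes at most $4(1+pt)$ mistakes with probability at least $3/4$. Subtracting the probability $1/4$ that the two processes differ proves the lemma. ∎

**Lemma 5** *Suppose there is no $(n,t)$-web, where $t\le T$. From $\lfloor m/2\rfloor$ training sequences relabeled by $h\in\mathcal H$, one can build a pool of $e^{O(t\Lambda^2)}$ blind experts that fails to imitate $h$ on a new sequence with probability $O(n\Lambda^3/m)$.*

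*Proof.* Split the sample into $J=\lceil4\ln(2m)\rceil$ batches of size $b=\lfloor\lfloor m/2\rfloor/J\rfloor$. If $b=0$ the claim is vacuous. Put $n'=4p^2n$, and start with one constant expert.

In each batch, look for $n'$ sequences on which the current pool does not imitate $h$. If there are enough, apply Lemma 4 to the first $n'$. Then add the pool that Lemma 1 gives for the resulting expert, with $q=4(1+pt)$.

Let $\rho$ be the probability mass on which the current pool fails. If $\rho\ge n'/b$, the batch contains enough sequences with probability at least $1/2$. In that case Lemma 4, applied to the conditional distribution, removes at least half of $\rho$ in expectation.

So in all cases the next value of $\rho$ has conditional mean at most $\frac34\rho+n'/(4b)$. After $J$ batches its mean is at most $1/(2m)+n'/b=O(n\Lambda^3/m)$. ∎

*Proof of Theorem 4, upper bound.* We may assume $\tau_N<T$, since otherwise $\Psi\ge1$. By (2), $d$ is then finite. If $r>m+1$, then $N=1$, and it suffices to apply Lemma 1 to Littlestone's algorithm and run WM. So assume $r\le m+1$, which gives $r/m\le4/N$.

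For each power of two $t\le T$, let $n(t)$ be the least $n$ with no $(n,t)$-web. For $h\in\mathcal H$, define a pool $P_{h,t}$ as follows.

- If $n(t)\ge2$, use Lemma 5 on the first half of the sample, relabeled by $h$.
- If $n(t)=1$, then $\operatorname{Ldim}(\mathcal H)<t$. Use Lemma 1 on Littlestone's algorithm. This pool always imitates $h$.

Let $A_h$ run WM on each $P_{h,t}$ and combine the results by another WM. If $P_{h,t}$ imitates $h$ on $z$, then $L(A_h,z)-L(h,z)=O(\Lambda\sqrt{t/T})$.

Fix $F$, and let $\pi_t$ be the probability that $P_{h,t}$ fails for some $h\in F$. Considering the smallest $t$ at which none fails gives

$$\mathbb E\max_{h\in F}\big(L(A_h,z)-L(h,z)\big)\le O(\Lambda)\Big(\frac1{\sqrt T}+\sum_t\pi_t\sqrt{\frac{2t}T}\Big).$$

This includes the case in which every $t$ fails, because the largest $t$ has $2t>T$.

If $n(t)=1$, then $\pi_t=0$. Otherwise put $n=\min(n(t)-1,N)$. Then $\tau_n\ge t$, and Lemma 5 with a union bound gives $\pi_t=O(\Lambda^3n/N)$. There are $O(\Lambda)$ values of $t$, so the display is $O(\Lambda^5\Psi)$.

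It remains to remove the knowledge of $F$. The forecaster $A_h$ depends on $h$ only through its labels on the first half of the sample. By Sauer's lemma there are at most $(mT+1)^d$ such forecasters.

Let $m'=\lceil m/2\rceil+1$. A *meta-expert* chooses $r$ of these forecasters and assigns one of them to each of $m'$ consecutive sequences. By Theorem 1, WM over all meta-experts, run for $m'T$ rounds, has per-round regret at most

$$\sqrt{\frac{rd\ln(mT+1)+m'\ln r}{2m'T}}=O\Big(\sqrt{\frac{\Lambda(1+d/N)}T}\Big)=O(\sqrt\Lambda\,\Psi).$$

The last step uses (2) and $\tau_N<T$. One meta-expert assigns to each sequence the forecaster $A_h$ of its best $h\in F$.

Finally, pick $u\in[m']$ uniformly, run this algorithm on $u-1$ sequences from the second half of the sample, and continue on the new sequence. Its expected loss there equals its expected average loss over $m'$ independent sequences. This proves the upper bound.

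*Proof of Theorem 4, lower bound.* Take two hypotheses that differ at some context, and repeat that context with fair random symbols. Every learner has loss $1/2$, while the better hypothesis has expected loss $1/2-\Omega(1/\sqrt T)$. This gives the first term of $\Psi$.

For the second term, take an $(n,t)$-web with $n\le N$ and $t=\min(\tau_n,T)\ge1$. Put $\beta=\lfloor T/t\rfloor$ and $\delta=1/(6\sqrt\beta)$. Draw vertices $v_1,\dots,v_r$ independently and uniformly, and let $F=\{h_{v_1},\dots,h_{v_r}\}$.

The distribution $\mathcal D$ selects each index $(a,i)\in[r]\times[n]$ with probability $1/(2rN)$. It repeats each pair of the $i$th sequence of $v_a$ for $\beta$ rounds, flipping each symbol afresh with probability $1/2-\delta$. Leftover rounds, and the remaining probability mass, use a fixed context with fresh fair symbols.

We may compare the learner with $h_{v_a}$ on index $(a,i)$, and with $h_{v_1}$ on the remaining mass. In a round with a noisy symbol, the expected excess loss is $2\delta$ times the probability of predicting differently from the clean symbol. In other rounds it is zero.

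Since $rN\ge m+1$, a given index $(a,i)$ is absent from the sample with probability at least $1/2$, independently of the vertices. Suppose it is absent and is selected for the new sequence. Consider a round in the $j$th group of repetitions, and two values of $v_a$ that are matched at $(i,j)$.

Under these two values, the learner's observations differ only through at most $\beta$ coins of bias $1/2\pm\delta$. By Pinsker's inequality, the total variation distance is at most $\sqrt{8\beta}\,\delta<1/2$. Averaged over the pair, the learner therefore misses the clean symbol with probability at least $1/4$.

The matchings cover $1/8$ of the vertices on average, so the regret is at least

$$\frac n{2N}\cdot\frac12\cdot\frac18\cdot\frac14\cdot2\delta\cdot\frac{\beta t}T=\Omega\Big(\frac nN\sqrt{\frac tT}\Big).\qquad∎$$

### 4.3. Products of trees do not suffice

Since $\kappa$ is defined by a product structure, one might hope to replace webs by products of Littlestone trees. Call two complete binary trees of contexts *independent* if every pair of root-to-leaf paths is consistent with a single hypothesis. This notion can underestimate $\tau_n$ exponentially.

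**Theorem 5** *For all $n,t\ge2$ there is a finite binary class with $\tau_n\ge t$ in which two independent trees of equal depth have depth at most $n\log_2(2t+1)$.*

*Proof.* Brukhim et al. (2022) construct a class with Natarajan dimension one and infinite DS dimension. Consequently there are a finite set $Y$ and a nonempty $V\subseteq Y^{[n]\times[t]}$ of Natarajan dimension one in which every vector has, for every coordinate, a neighbor that differs exactly there.

Let the contexts be the pairs $(i,u)$ with $i\in[n]$ and $u\in Y^{j-1}$ for some $j\in[t]$. Call $(i,j)$ the *type* of the context. Say that $v$ *extends* it if $u=(v_{i,1},\dots,v_{i,j-1})$. Given a coloring $\chi:Y\to\{0,1\}$, let $h_v(i,u)=\chi(v_{i,j})$ if $v$ extends $(i,u)$, and $0$ otherwise. The $i$th sequence of $v$ lists the $t$ contexts $(i,u)$ that $v$ extends, in order of length, labeled by $h_v$.

For each $(i,j)$, the vectors that agree outside that coordinate form groups of size at least two. Pairing within groups covers at least $2/3$ of $V$. Under a random $\chi$, each pair gets different colors with probability $1/2$. So some $\chi$ gives average coverage at least $1/3$, and hence an $(n,t)$-web.

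Now take two independent trees. For any context from each, some $h_v$ labels both by $1$, so $v$ extends both. Suppose each tree contains two distinct contexts of one type, with first indices $i$ and $i'$ respectively.

- If $i=i'$, a word of the longer type would have two distinct prefixes of equal length.
- If $i\ne i'$, choose for each pair a coordinate where its words differ. These two coordinates would be Natarajan-shattered.

Both are impossible, so one of the trees has at most one context of each type.

On that tree's contexts with first index $i$, the labels of $h_v$ are determined by the longest such context that $v$ extends, if any, together with its label. This leaves at most $2t+1$ patterns for each $i$. A tree of depth $q$ needs $2^q$ patterns, so $2^q\le(2t+1)^n$. ∎

## 5. Related Work

The model and the scheme of learning a pool for WM are due to Eban et al. (2012). Dinitz et al. (2022) give related uniform convergence bounds for portfolios of predictions. Such bounds concern choosing $r$ members of the class. We bound the online loss, which was the stated goal of Eban et al., and we allow a larger pool from outside the class.

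Work on long-term memory treats many tasks that share a few experts (Bousquet and Warmuth, 2002). Herbster, Pasteris and Tse (2020) prove regret bounds for finite classes and kernel classes, and the meta-experts in the proof of Theorem 4 follow the construction they describe. These classes are learnable online, whereas the leading term of Theorem 3 is nonzero exactly for classes that are not. Assos, Brahmbhatt and Hazan (2026) give conditional computational lower bounds for a convex version of the problem.

Grids come from model theory. They are a single-class version of Shelah's IRD patterns (Shelah, 1978), which underlie the op-dimension of Guingona and Hill (2015). The equivalence of long thresholds and deep trees is due to Shelah and Hodges (Hodges, 1997), and Alon et al. (2019) used it in private learning. We know of no earlier result in which the number of independent threshold families determines a learning curve.

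The exchangeability argument in Theorem 2 is that of Haussler et al. (1994). Webs are modeled on their one-inclusion graphs and on the pseudo-cubes of Daniely and Shalev-Shwartz (2014). Theorem 5 transfers the multiclass separation of Brukhim et al. (2022) to binary sequence prediction.

## 6. Examples

An $(n,\ell)$-grid gives $\ell^n$ labelings of $n\ell$ contexts. Therefore a class with $O(s^p)$ labelings on any $s$ contexts has $\kappa\le p$. For binary classes, Sauer's lemma gives $\kappa\le d$. Finite classes have $\kappa=0$, whatever their VC dimension.

**Halfspaces.** Affine halfspaces in $\mathbb R^p$ have $O(s^p)$ labelings (Cover, 1965). The contexts $ae_i$ and the hypotheses $\mathbb 1[\sum_ix_i/\alpha_i\ge1]$ form a $(p,\ell)$-grid. Hence $\kappa=p$, and in the regime of Corollary 1 the regret is $(1+o(1))\,rp/(2m)$.

**Parametric predictors.** Suppose a class is computed from $p$ real parameters by a fixed number of arithmetic operations and comparisons. Then it has $O(s^p)$ labelings (Goldberg and Jerrum, 1995). This covers ReLU classifiers of any fixed architecture with $p$ parameters. For binary outputs, the training term in Theorem 3 is at most $rp/(2(m+1))$, and the depth of the network enters the bound only through $C_{\mathcal H}$.

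## 7. Discussion

For long sequences, each of the $r$ experts has $\kappa$ degrees of freedom that online feedback cannot supply. For binary symbols, each of them costs asymptotically $1/(2m)$ in regret, with or without noise. At shorter lengths, the numbers $\tau_n$ describe the tradeoff between more sequences and longer ones.

Several questions remain. Our bound on $C_{\mathcal H}$ is an iterated exponential, and we do not know the true dependence on $\kappa$ and $\ell$. Theorem 4 avoids this constant, but it loses logarithmic factors and covers only binary symbols and $r\ge2$. When contexts must be histories, our upper bounds hold but need not be tight for a given class. Finally, we have not addressed real-valued losses or efficient construction of the pools.
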